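# A Square-Root Law for Bounding the Value of Multistage Risk-Averse Facility Location with or without Prioritization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the value of multistage stochastic programming (VMS) in capacitated facility location with $M$ sites, $N$ customers and $T$ stages, under expected conditional risk measures. Yu and Shen derived lower bounds on the VMS from an optimal two-stage solution. Their bounds are attained on some instances, but can be zero when the VMS is proportional to $M$. From the same input we compute, in polynomial time, lower bounds that are never smaller and have a guaranteed error on every instance. For bounded rents and fixed risk parameters the error is $O(T\min\{M,\sqrt{MNT}\})$, where earlier rounding arguments give $O(TM)$. This holds for every scenario tree and for arbitrary capacities and shipping costs. The order is optimal: for $N=\Theta(M^a)$ and $T=\Theta(M^b)$ with $a>0$ and $a+b<1$, it is NP-hard to achieve a small constant multiple of $T\sqrt{MNT}$, even when the two-stage optimum is supplied. We prove a corresponding guarantee and hardness result under prioritization. On planar networks with a fixed horizon, the error is $O(\sqrt M\log M)$ for any number of customers.

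## 1. Introduction

A firm that locates warehouses, rental stations or charging sites over several years can fix its opening schedule in advance or adapt it as demand is observed. The first choice leads to a two-stage stochastic program and the second to a multistage one. The difference of their optimal values, $\mathrm{VMS}=z^{TS}-z^{MS}$, measures what adaptation is worth. Because the multistage integer program is expensive to solve, one wants to bound this difference without solving it.

Huang and Ahmed (2009) gave the first such bounds, for risk-neutral capacity planning. Yu and Shen (2021, Theorems 2 and 6) gave lower bounds for risk-averse facility location, with and without the priority lists of Koç and Morton (2015). Yu and Shen (2024) treated general capacity planning and added an upper bound.

**Accuracy of the Known Bounds.** These lower bounds keep the shipments of a two-stage solution, so they miss any gain from using different sites. In Appendix C they are zero although the VMS is a constant fraction of $M$. Alternatively, one can round up the multistage linear programming (LP) relaxation. The error guarantee is then $\sum_{t,i}f_{ti}$, the rent of all sites over the whole horizon (Yu and Shen 2021, Proposition 3). We know of no earlier error guarantee under prioritization.

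We ask how accurate an efficiently computable lower bound can be. The answer is a square-root law, summarized in Table 1 for bounded rents and fixed risk parameters. The last column also assumes bounded capacities and shipping costs and a fixed horizon.

**Table 1. Summary of results**

| | Without prioritization | With prioritization |
|---|---|---|
| Worst-case error of the Yu–Shen lower bound | $\Omega(M)$ (Example 1) | $\Omega(M)$ (Example 2) |
| Guarantee from earlier rounding | $O(TM)$ | None |
| New guarantee | $O(T\min\{M,\sqrt{MNT}\})$ (Theorem 1) | $O(\sqrt{MN})$ (Theorem 3) |
| Hardness threshold | $\Omega(T\sqrt{MNT})$ (Theorem 2) | $\Omega(\sqrt{MN})$ (Theorem 4) |
| Planar networks, fixed $T$, any $N$ | $O(\sqrt M\log M)$ (Theorem 5) | $O(\sqrt M\log M)$ (Theorem 5) |

Sections 2 and 3 treat the models without and with prioritization. Section 4 considers planar networks, and Section 5 concludes. Appendix A discusses related work, Appendix B contains the proofs, and Appendix C gives the examples.

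**Notation.** We write $[k]=\{1,\dots,k\}$ and $a_+=\max\{a,0\}$. A set of sites is identified with its indicator vector.

## 2. Value of Multistage Facility Location without Prioritization

### 2.1. Problem Formulations

We use the models of Yu and Shen (2021), written in cumulative variables. The scenario tree $\mathcal T$ has root $1$ and stage-$t$ nodes $\mathcal T_t$. Node $n$ has stage $t_n$, probability $p_n>0$, parent $a(n)$, children $\mathcal C(n)$ and root path $\mathcal P(n)$.

In stage $t$, site $i$ has rent $f_{ti}$, capacity $h_{ti}$ and unit cost $c_{tij}$ of shipping to customer $j$. The demand at node $n$ is $d_{nj}$. All data are nonnegative. For $n\in\mathcal T_t$ and $X\in[0,1]^M$, put

$$Q_n(X)=\min\Big\{\sum_{i,j}c_{tij}y_{ij}:\ \sum_iy_{ij}=d_{nj},\ \sum_jy_{ij}\le h_{ti}X_i,\ y\ge0\Big\},\qquad g_n(X)=f_t^{\mathsf T}X+Q_n(X).$$

Only vectors $X$ for which this problem is feasible are allowed. We assume that opening all sites is feasible.

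Let $\rho_t=(1-\lambda_t)\mathbb E+\lambda_t\mathrm{CVaR}_{\alpha_t}$, with $\lambda_t\in[0,1]$ and $\alpha_t\in(0,1)$. For node costs $W=(W_n)$, the expected conditional risk measure (Homem-de-Mello and Pagnoncelli 2016) is

$$\mathbb F(W)=\sum_t\mathcal R_t(W),\qquad \mathcal R_t(W)=\sum_{n\in\mathcal T_{t-1}}p_n\,\rho_t\big(W_m:m\in\mathcal C(n)\big).\tag{1}$$

Here $\rho_t$ uses the conditional probabilities $p_m/p_n$, and the term for the root stage is $W_1$. Each $\mathcal R_t$ is monotone, subadditive and positively homogeneous, and preserves constants. The multistage model is

$$z_R^{MS}=\min\big\{\mathbb F\big((g_n(X_n))_n\big):\ X_{a(n)}\le X_n,\ X_n\in\{0,1\}^M\big\}.\tag{2}$$

Let $z_R^{LP}$ be its value when $X_n\in[0,1]^M$. This relaxation is an LP of polynomial size (Rockafellar and Uryasev 2002).

The two-stage model requires $X_n$ to be constant within each stage and applies $\rho_t$ unconditionally. Its value is $z_R^{TS}$, and $\mathrm{VMS_R}=z_R^{TS}-z_R^{MS}$.

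We denote the bound of Yu and Shen (2021, Theorem 2) by $\mathrm{VMS_R^{LB}}$. It is the saving obtained by keeping the flows and CVaR excess variables of a two-stage optimum and reoptimizing the other variables. When all $\lambda_t=0$, it is the expected rent saved by opening each site only when those flows first use it on the realized path.

Risk aversion enters our results through

$$H_t=\lambda_t\ln\frac1{1-\alpha_t},$$

with $H_t=0$ at the root stage. For $\alpha_t=0.95$ we have $H_t<3$.

### 2.2. Analysis of the Substructure Problem

Consider one customer, who receives $h_ix_i$ units from each site $i\in I$ at unit cost $c_i$, where $h_i>0$ and $x_i\in[0,1]$. Suppose the sites in $U\subseteq I$ are already open. The following LP measures how many more are needed to serve the same demand at no greater shipping cost:

$$L=\min\Big\{\sum_{i\notin U}z_i:\ \sum_ih_iz_i=\sum_ih_ix_i,\ \ \sum_ic_ih_iz_i\le\sum_ic_ih_ix_i,\ \ z\in[0,1]^I\Big\}.\tag{3}$$

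It is feasible at $z=x$. A vertex has at most two fractional coordinates, so an optimal vertex uses at most $L+2$ sites outside $U$.

Our main technical step shows that slight oversampling makes $L$ small, uniformly in $|I|$, $h$ and $c$.

**Lemma 1.** *Let $\varepsilon>0$ and $\sigma=5/\varepsilon+6$. Let $U$ contain each $i$ independently with probability $\min\{1,(1+\varepsilon)x_i\}$. Then $\mathbb P(L>\sigma s)\le7e^{-s}$ for all $s>0$, and $\mathbb E\,e^{L/(2\sigma)}\le e^{5/3}$.*

The next lemma converts exponential moments into bounds on risk. Its expectations are over the randomness of an algorithm.

**Lemma 2.** *If $\kappa>0$ and $\mathbb E\,e^{\kappa W_n}\le e^B$ for every $n\in\mathcal T_t$, then $\mathbb E\,\mathcal R_t(W)\le(B+H_t)/\kappa$.*

### 2.3. A Lower Bound on $\mathrm{VMS_R}$ with Guaranteed Error

**Algorithm 1 (Sample and repair).** The input is $\varepsilon>0$ and a feasible solution $(X_n)$ of the relaxation of (2).

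1. Draw independent uniform $\theta_i\in(0,1)$ for $i\in[M]$. Put $U_n=\{i:\theta_i\le(1+\varepsilon)X_{ni}\}$.
2. At each node $n$, take an optimal vertex $y$ of the problem $Q_n(X_n)$. Let $B_n$ be the sites that serve at least two customers, and $I_{nj}$ the sites that serve exactly customer $j$.
3. For each $n$ and $j$, solve (3) with $I=I_{nj}$, $h_i=h_{t_ni}$, $c_i=c_{t_nij}$, $x_i=y_{ij}/h_i$ and $U=\{i\in I:\theta_i\le(1+\varepsilon)x_i\}$. Let $D_{nj}$ be the sites outside $U$ used by an optimal vertex.
4. Return $S_n=U_n\cup\bigcup_{m\in\mathcal P(n)}\big(B_m\cup\bigcup_jD_{mj}\big)$.

Define

$$\bar f_t=\max_if_{ti},\qquad \Delta=\sum_{t=1}^Tt\,(N+H_t)\,\bar f_t,\qquad R=\mathbb F\big((f_{t_n}^{\mathsf T}X_n)_n\big).$$

Thus $R$ is the risk-adjusted rent of the fractional solution.

**Proposition 1.** *The sets $S_n$ are always feasible for (2), and*

$$\mathbb E\,\mathbb F\big((g_n(S_n)-g_n(X_n))_n\big)\le\frac{3\varepsilon}2R+\Big(\frac{50}{3\varepsilon}+23\Big)\Delta.$$

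**Theorem 1.** *Compute $R$ from an optimal solution of the relaxation, and put*

$$\mathcal E_R=\min\Big\{\sum_{t,i}f_{ti},\ \ 10\sqrt{R\Delta}+25\Delta\Big\},\qquad \mathrm{VMS_R^{*}}=\max\big\{\mathrm{VMS_R^{LB}},\ z_R^{TS}-z_R^{LP}-\mathcal E_R\big\}.$$

*Then $z_R^{MS}-z_R^{LP}\le\mathcal E_R$, and every instance satisfies*

$$\mathrm{VMS_R^{LB}}\le\mathrm{VMS_R^{*}}\le\mathrm{VMS_R}\le\mathrm{VMS_R^{*}}+\mathcal E_R.$$

Given the two-stage optimum, computing $\mathrm{VMS_R^{*}}$ takes one additional LP.

**Corollary 1.** *If all rents are at most one and $H=\max_tH_t$, then*

$$\mathcal E_R\le T\min\big\{M,\ 13\sqrt{M(N+H)T}\big\}.$$

*For arbitrary rents, $\mathcal E_R/z_R^{MS}\to0$ along any sequence of instances with $\Delta/z_R^{MS}\to0$, regardless of how $M$ and the tree grow.*

**Remark 1.** The value $z_R^{TS}$ enters only as a number, so the theorem also covers the two-stage model of Yu and Shen (2024), which uses conditional risk. It covers their unbounded integer capacities as well: split each site into unit copies filled in order, which changes neither $R$ nor $\Delta$.

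**Remark 2.** The constants are not optimized. In Corollary 1 the square-root term takes over only when $M$ exceeds $(N+H)T$ by about two orders of magnitude. At every size, however, $z_R^{TS}$ minus the cost of the policy from Algorithm 1 is also a valid lower bound.

### 2.4. Optimality of the Error

**Theorem 2.** *Fix rationals $a>0$ and $b\ge0$ with $a+b<1$. There are a constant $c>0$ and a family of instances with unit rents, unit capacities, $\lambda_t=0$, $N=\Theta(M^a)$ and $T=\Theta(M^b)$ such that:*

*(i) It is NP-hard to approximate $\mathrm{VMS_R}$ within an additive error of $c\,T\sqrt{MNT}$, even if an optimal two-stage solution is part of the input.*

*(ii) Infinitely many of the instances satisfy $z_R^{MS}-z_R^{LP}\ge c\,T\sqrt{MNT}$.*

Unless P = NP, no polynomial-time bound improves the order in Corollary 1 in any of these regimes. By (ii), our estimate of the integrality gap has the right order unconditionally.

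## 3. Value of Multistage Facility Location with Prioritization

### 3.1. Problem Formulations

The root is now in stage $0$, with no demand and no open site. All sites have capacity $h_t$ in stage $t$. Rents are replaced by a budget: at most $F_n\in\mathbb R_+$ sites may be opened at node $n$.

Each non-leaf node chooses binary priority variables $s_{n,ii'}$ for $i\ne i'$, subject to

$$s_{n,ii'}+s_{n,i'i}+X_{ni}+X_{ni'}\ge1,\qquad X_{mi}\ge X_{mi'}+s_{n,ii'}-1\quad(m\in\mathcal C(n)).\tag{4}$$

The cost at node $n$ is $Q_n(X_n)$, plus the list cost $\sum_{i\ne i'}s_{n,ii'}$ if $n$ is not a leaf. Minimizing (1) gives $z_P^{MS}$. The two-stage model uses the same $s$ at all non-leaf nodes and unconditional risk, and has value $z_P^{TS}$.

We assume feasibility. We write $\mathrm{VMS_P}=z_P^{TS}-z_P^{MS}$, and $\mathrm{VMS_P^{LB}}$ for the bound of Yu and Shen (2021, Theorem 6).

Let $K_n=\min\{M,\sum_{m\in\mathcal P(n)\setminus\{1\}}\lfloor F_m\rfloor\}$. Put $\ell_n=\binom{M-K_n}2$ at non-leaf nodes and $\ell_n=0$ at leaves. The following reformulation builds on the prioritization cuts of Koç and Morton (2015) and Yu and Shen (2021, Theorem 7).

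**Lemma 3.** *The value $z_P^{MS}$ is the minimum of $\mathbb F\big((\ell_n+Q_n(X_n))_n\big)$ over binary $(X_n)$ satisfying*

$$\sum_iX_{ni}=K_n,\qquad X_{a(n)}\le X_n,\qquad X_m\le X_n\ \text{ for siblings }m,n\text{ with }K_m\le K_n.\tag{5}$$

Let $z_P^{LP}$ be the minimum when $X_n\in[0,1]^M$.

### 3.2. A Lower Bound on $\mathrm{VMS_P}$ with Guaranteed Error

Budgets forbid opening extra sites, so the error is now paid in shipping cost. Put $w_t=\max_{i,i',j}(c_{tij}-c_{ti'j})$ and $\bar K_t=\max_{n\in\mathcal T_t}K_n$.

**Theorem 3.** *Let*

$$\mathcal E_P=4\sum_{t=1}^Tw_th_t\sqrt{\bar K_t\big(N+H_t+\ln(t+1)\big)},\qquad \mathrm{VMS_P^{*}}=\max\big\{\mathrm{VMS_P^{LB}},\ z_P^{TS}-z_P^{LP}-\mathcal E_P\big\}.$$

*Then $z_P^{MS}-z_P^{LP}\le\mathcal E_P$, and every instance satisfies*

$$\mathrm{VMS_P^{LB}}\le\mathrm{VMS_P^{*}}\le\mathrm{VMS_P}\le\mathrm{VMS_P^{*}}+\mathcal E_P.$$

Here the two-stage integer program can be avoided too. Define $z_P^{TLP}$ like $z_P^{LP}$, with three changes: impose the last condition of (5) on all pairs of nodes, charge $\binom M2$ at every non-leaf node, and use unconditional risk.

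**Corollary 2.** *We have $\big|\mathrm{VMS_P}-(z_P^{TLP}-z_P^{LP})\big|\le\mathcal E_P$.*

### 3.3. Optimality of the Error

**Theorem 4.** *Fix a rational $a\in(0,1)$. For some $c>0$, it is NP-hard to approximate $\mathrm{VMS_P}$ within an additive error of $c\sqrt{MN}$, even given an optimal two-stage solution. This holds for $T=2$, $\lambda_t=0$, unit capacities, shipping costs in $\{0,1\}$ and $N=\Theta(M^a)$.*

## 4. Planar Networks

Theorems 1 and 3 are most useful when there are many more sites than customers. If shipping costs come from planar distances, as on a grid or a map, the number of customers is irrelevant.

**Theorem 5.** *Fix $T$, the levels $\alpha_t$, upper bounds on rents and capacities, and a constant $\Lambda$. Suppose the sites lie in the unit square and $|c_{tij}-c_{ti'j}|\le\Lambda\operatorname{dist}(i,i')$ for all $t,i,i',j$. In both settings, a randomized polynomial-time algorithm finds a feasible multistage policy with expected objective value at most $z^{LP}+O(\sqrt M\log M)$, uniformly in $N$ and in the tree.*

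Subtracting the value of this policy from $z^{TS}$ gives a lower bound on the VMS with expected error $O(\sqrt M\log M)$.

## 5. Conclusion

We strengthened both lower bounds of Yu and Shen to bounds whose error is guaranteed on every instance. The error grows as the square root of the number of sites, and this rate cannot be improved in polynomial time unless P = NP.

Our results are theoretical, and we have not tested Algorithm 1 numerically. It remains open to find the best constants, to decide whether the dependence on $H_t$ is necessary as $\alpha_t\to1$, and to determine the exact planar rate.

## Appendix A. Related Literature and Our Contributions

**Bounds on the VMS.** The closest works are Huang and Ahmed (2009) and Yu and Shen (2021, 2024). Their rounding methods, like that of Ahmed and Sahinidis (2003), treat each resource separately and may lose one unit of each. Basciftci et al. (2019) and Wang et al. (2026) study intermediate levels of adaptivity.

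**Relaxations of Coupled Systems.** Shapley–Folkman estimates (Aubin and Ekeland 1976) grow with the number of linking constraints, which here is at least $N|\mathcal T|$. Dey et al. (2026) bound integrality gaps of random two-stage packing programs. Square-root gaps are known for fluid relaxations of weakly coupled dynamic programs with bounded rewards (Brown and Smith 2020, Brown and Zhang 2022), and Theorem 3 is in that spirit. Theorem 1 needs a different argument, because all demand must be met and shipping costs may be arbitrarily large relative to rents.

**Techniques.** Sampling followed by repair is the alteration method (Srinivasan 2001). The forest structure of vertex flows is used as in Lenstra et al. (1990). Lemma 2 is the entropic bound on CVaR (Ahmadi-Javid 2012). Theorem 5 uses the dyadic matching argument familiar from optimal matching (Ajtai et al. 1984). Amplifying a constant hardness gap to a square-root gap follows Charikar et al. (2011). The ingredients we believe to be new are the uniform bound of Lemma 1 and the encoding of that amplification with few customers.

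## Appendix B. Details of the Proofs

### Proof of Lemma 1

Put $\gamma=1+\varepsilon$, $\gamma_-=1+\varepsilon/2$ and $\gamma_+=1+3\varepsilon/2$. We use two moment inequalities.

If $\xi$ is Bernoulli with mean $\gamma x$ and $1\le\gamma'<\gamma$, then $1-e^{-\kappa}\ge\kappa-\kappa^2/2$ gives

$$\mathbb E\,e^{\kappa(\gamma'x-\xi)}\le1\quad\text{for }\kappa=2(\gamma-\gamma')/\gamma.\tag{6}$$

If $\xi$ is Bernoulli with mean at most $\gamma x$ and $u\in[0,1]$, then

$$\mathbb E\,e^{\kappa u(\xi-\gamma_+x)}\le1\quad\text{for }\kappa=\varepsilon/\gamma_+,\tag{7}$$

because $e^{\kappa u}-1\le u(e^\kappa-1)\le u\kappa/(1-\kappa/2)=u\kappa\gamma_+/\gamma$.

Fix $z_i=x_i$ whenever $x_i=0$ or $\gamma x_i\ge1$. These sites contribute nothing to the objective, and the restriction can only increase $L$. So we may assume that $I$ is nonempty and that $\xi_i=\mathbf 1\{i\in U\}$ has mean $\gamma x_i\in(0,1)$ for all $i$. Fix $s>0$ and put $A=\gamma s/\varepsilon$.

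*Step 1: Duality.* For $\pi\in\mathbb R$ and $\beta\ge0$, let $a_i=h_i(\pi-\beta c_i)$. Put $\psi(a)=\min\{a_+,1\}$. For $\omega\in\mathbb R^I$, define

$$G_\omega(\pi,\beta)=\sum_i\big[x_ia_i-(a_i-1)_+-\omega_i\psi(a_i)\big],\qquad\Phi_\omega(\beta)=\sup_\pi G_\omega(\pi,\beta).$$

The Lagrangian dual function of (3) is $\sum_i[x_ia_i-(a_i-1+\xi_i)_+]$, which equals $G_\xi$. Hence $L=\max_{\beta\ge0}\Phi_\xi(\beta)$. The function $\Phi_\xi$ is finite and concave, and $\Phi_\xi(0)\ge0$. Moreover,

$$G_x=-\sum_i\big[x_i(-a_i)_++(1-x_i)(a_i-1)_+\big]\le0.\tag{8}$$

*Step 2: A fixed $\beta$.* For $\gamma'$ and $\kappa$ as in (6), we claim that

$$\mathbb P\big(\Phi_\xi(\beta)>\Phi_{\gamma'x}(\beta)+s/\kappa\big)\le e^{1-s}.\tag{9}$$

Since $\psi(a)=\int_0^1\mathbf 1\{a>v\}\,dv$, we have

$$\Phi_\xi(\beta)-\Phi_{\gamma'x}(\beta)\le Z:=\int_0^1Z_v\,dv,\qquad Z_v=\sup_\pi\sum_{i:\,a_i>v}(\gamma'x_i-\xi_i).$$

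For fixed $v$, the sets $\{i:a_i>v\}$ are initial segments of the order by $\beta c_i+v/h_i$. By (6) and the maximal inequality for nonnegative supermartingales, $\mathbb P(\kappa Z_v>r)\le e^{-r}$ for $r\ge0$. For $s\ge1$, Jensen's inequality now gives

$$\mathbb P(\kappa Z>s)\le\mathbb E(\kappa Z-s+1)_+\le\int_0^1\mathbb E(\kappa Z_v-s+1)_+\,dv\le e^{1-s}.$$

For $s<1$, (9) is trivial.

If all $c_i$ are equal, then $\Phi_\xi$ is constant, and (8) and (9) with $\gamma'=1$ prove the tail bound. Assume from now on that they are not all equal.

*Step 3: A deterministic scale.* Each term of $G_{\gamma_-x}$ is at most $-\chi|a_i|$, where

$$\chi=\min_i\min\{x_i,\ \varepsilon x_i/2,\ 1-x_i\}>0.$$

So the supremum over $\pi$ is attained, and

$$\Phi_{\gamma_-x}(\beta)\le-\chi\beta\min_{r\in\mathbb R}\sum_ih_i|r-c_i|\to-\infty\quad\text{as }\beta\to\infty.$$

The function $\Phi_{\gamma_-x}$ is Lipschitz and vanishes at $0$. Hence there is $\beta^*>0$ with $\Phi_{\gamma_-x}(\beta^*)=-A$.

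Let $\pi^*$ attain this value, and let $u_i=\psi(a_i)$ at $(\pi^*,\beta^*)$. At this point $G_{\gamma_-x}=G_x-\frac\varepsilon2\sum_ix_iu_i$. Therefore (8) gives $\varepsilon\sum_ix_iu_i\le2A$.

*Step 4: All $\beta$ at once.* Consider the events

$$\Phi_\xi(\beta^*)\le0,\qquad\Phi_\xi(\beta^*/2)\le A/2,\qquad\sum_iu_i(\xi_i-\gamma_+x_i)\le\gamma_+s/\varepsilon.$$

The first two fail with probability at most $e^{1-s}$ each, by (9) with $\gamma'=\gamma_-$ and with $\gamma'=1$. The third fails with probability at most $e^{-s}$, by (7). Since $2e+1<7$, all three hold with probability at least $1-7e^{-s}$. In that case,

$$\Phi_\xi(\beta^*)\ge G_\xi(\pi^*,\beta^*)=-A-\varepsilon\sum_ix_iu_i-\sum_iu_i(\xi_i-\gamma_+x_i)\ge-3A-\gamma_+s/\varepsilon.$$

Because $\Phi_\xi(0)\ge0\ge\Phi_\xi(\beta^*)$, concavity gives $\Phi_\xi\le0$ on $[\beta^*,\infty)$ and $\Phi_\xi\ge\Phi_\xi(\beta^*)$ on $[0,\beta^*]$. For $\beta\in[0,\beta^*]$ it follows that

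$$\Phi_\xi(\beta)\le2\Phi_\xi(\beta^*/2)-\Phi_\xi(\beta^*-\beta)\le4A+\gamma_+s/\varepsilon=(5/\varepsilon+11/2)s\le\sigma s.$$

This proves the tail bound. It says that $L/\sigma$ is stochastically dominated by $\ln7$ plus a standard exponential variable. Hence $\mathbb E\,e^{L/(2\sigma)}\le2\sqrt7<e^{5/3}$. ∎

### Proof of Lemma 2

For a random variable $Z$, we have $\mathrm{CVaR}_\alpha(Z)=\mathbb E[\zeta Z]$ for some density $\zeta\le1/(1-\alpha)$. Jensen's inequality gives $e^{\kappa\mathrm{CVaR}_\alpha(Z)}\le\mathbb E\,e^{\kappa Z}/(1-\alpha)$ and $e^{\kappa\mathbb EZ}\le\mathbb E\,e^{\kappa Z}$.

Apply both inequalities to the children of each node of $\mathcal T_{t-1}$. Concavity of the logarithm then gives

$$\kappa\mathcal R_t(W)\le H_t+\ln\sum_{n\in\mathcal T_t}p_ne^{\kappa W_n}.$$

This also holds at the root stage. Take the expectation over the algorithm and apply Jensen's inequality again. ∎

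### Proof of Proposition 1

The sets $S_n$ increase along paths. At node $n$, keep the flows of the sites in $B_n$, and replace the flows from each $I_{nj}$ by the solution of (3). Since $x_i\le X_{ni}$, every site used belongs to $S_n$. So $S_n$ is feasible and $Q_n(S_n)\le Q_n(X_n)$.

The support of a vertex flow is a forest, because flow could be shifted in both directions around a cycle. Counting the edges between $B_n$ and the customers gives $2|B_n|\le|B_n|+N-1$.

Let $L_n$ be the sum of the values of the $N$ problems (3) at node $n$. Then

$$|B_n|+\sum_j|D_{nj}|\le3N+L_n.$$

The sets $I_{nj}$ are disjoint, so these $N$ values are independent. By Lemma 1, $\mathbb E\,e^{L_n/(2\sigma)}\le e^{5N/3}$.

For $n\in\mathcal T_t$, put

$$V_n=\sum_i\frac{f_{ti}}{\bar f_t}\big(\mathbf 1\{i\in U_n\}-\gamma_+X_{ni}\big),$$

with $V_n=0$ if $\bar f_t=0$. By (7), $\mathbb E\,e^{\varepsilon V_n/\gamma_+}\le1$. Also,

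$$g_n(S_n)-g_n(X_n)\le\frac{3\varepsilon}2f_t^{\mathsf T}X_n+\bar f_t\Big[V_n+\sum_{m\in\mathcal P(n)}(3N+L_m)\Big].$$

Apply Lemma 2 to $V_n$ and, separately for each $t'\le t$, to the variable $L_m$ at the stage-$t'$ node $m$ of $\mathcal P(n)$. By subadditivity, the expected $\mathcal R_t$-value of the bracket is at most

$$H_t\Big(\frac1\varepsilon+\frac32\Big)+t\Big[3N+\sigma\Big(\frac{10N}3+2H_t\Big)\Big]\le t\,(N+H_t)\Big(\frac{50}{3\varepsilon}+23\Big).$$

Summing over $t$ proves the claim. ∎

### Proof of Theorem 1 and Corollary 1

Apply Proposition 1 to an optimal fractional solution. If $R>0$, then $\Delta>0$, and $\varepsilon=\frac{10}3\sqrt{\Delta/R}$ gives the bound $10\sqrt{R\Delta}+23\Delta$. If $R=0$, then $\varepsilon=25/3$ gives $25\Delta$. By subadditivity of $\mathbb F$, some outcome of the algorithm has objective value at most $z_R^{LP}+10\sqrt{R\Delta}+25\Delta$.

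Rounding every $X_{ni}$ up adds at most $\sum_{t,i}f_{ti}$. Thus $0\le z_R^{MS}-z_R^{LP}\le\mathcal E_R$, that is,

$$z_R^{TS}-z_R^{LP}-\mathcal E_R\le\mathrm{VMS_R}\le z_R^{TS}-z_R^{LP}.$$

Together with $\mathrm{VMS_R^{LB}}\le\mathrm{VMS_R}$, this proves the theorem.

If rents are at most one, then $R\le MT$ and $\Delta\le(N+H)T^2$. With $u=\sqrt{(N+H)T/M}$,

$$\mathcal E_R\le TM\min\{1,\ 10u+25u^2\}\le TM\min\{1,\ 13u\}.$$

The limit statement follows from $R\le z_R^{LP}\le z_R^{MS}$. ∎

### Proof of Theorem 2

We reduce from bounded three-dimensional matching. An instance has three classes of $\nu$ elements each and a set of triples, each containing one element from every class. Petrank (1994) proved that, for some $\varepsilon_0>0$, it is NP-hard to distinguish the following cases, even when every element lies in a bounded number of triples:

- YES: there are $\nu$ disjoint triples.
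- NO: there are at most $(1-\varepsilon_0)\nu$ disjoint triples.

We may assume that every element lies in some triple, since otherwise the instance is visibly not a YES instance.

*Random tests.* Fix an integer $k\ge(1-a-b)/a$ and let $\mu=\lceil\nu^{1/k}\rceil$. Label the elements of each class by distinct vectors $v=(v_1,\dots,v_k)\in[\mu]^k$.

A test consists of a uniformly random class $e$ and vectors $u_1,\dots,u_k\in\{0,1\}^\mu$, all independent. The coordinates of each $u_l$ are unbiased and four-wise independent. Sample spaces of size $O(\mu^4)$ suffice (Alon et al. 1986), so there are polynomially many tests. Let

$$\Gamma=\{v\text{ in class }e:\ u_l(v_l)=1\text{ for all }l\}.$$

A triple is *inside* if its class-$e$ element lies in $\Gamma$, and *outside* otherwise.

For a set $S$ of triples, let $\delta_v$ be the number of triples of $S$ containing $v$, minus one. Put $\delta(S)=\sum_{v\in\Gamma}\delta_v$. This is the number of inside triples of $S$, minus $|\Gamma|$. We claim that every $S$ satisfies

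$$\mathbb E\,\delta(S)=2^{-k}(|S|-\nu),\qquad\text{and in the NO case}\quad\mathbb E|\delta(S)|\ge\zeta:=\tfrac13\,7^{-k}\sqrt{\varepsilon_0\nu}.\tag{10}$$

The identity holds because each element of class $e$ belongs to $\Gamma$ with probability $2^{-k}$.

For the inequality, deleting at most $(\delta_v)_+$ triples at each element leaves disjoint triples. Hence $\sum_v(\delta_v)_+\ge|S|-(1-\varepsilon_0)\nu$. Considering one class gives $\sum_v(-\delta_v)_+\ge\nu-|S|$. The $\delta_v$ are integers, so $\sum_v\delta_v^2\ge\varepsilon_0\nu$, where the sum runs over all three classes.

Next, let $Z_1,\dots,Z_\mu$ be vectors in a Euclidean space. Put $\Sigma=\sum_r\|Z_r\|^2$, $Z=\sum_rZ_r$ and $W=\sum_r(2u_l(r)-1)Z_r$. Four-wise independence gives $\mathbb E\|W\|^2=\Sigma$ and $\mathbb E\|W\|^4\le3\Sigma^2$. By Hölder's inequality, $\mathbb E\|W\|\ge\sqrt{\Sigma/3}$. Also,

$$\mathbb E\|Z+W\|\ge\max\{\|Z\|,\ \mathbb E\|W\|-\|Z\|\}\ge\tfrac12\mathbb E\|W\|.$$

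Therefore

$$\mathbb E\Big\|\sum_ru_l(r)Z_r\Big\|=\tfrac12\mathbb E\|Z+W\|\ge\sqrt\Sigma/7.$$

Regard the $\delta_v$ of class $e$ as an array on $[\mu]^k$, with zeros at unused labels. Apply the last inequality to its $k$ coordinates in turn. Given $e$, the mean of $|\delta(S)|$ is then at least $7^{-k}$ times the Euclidean norm of that array. Averaging over $e$ proves (10).

*The instance.* Put $q=\lceil\nu^{a/(1-a-b)}\rceil$, $\tau=\lceil\nu^{b/(1-a-b)}\rceil$ and $T=2\tau$. The sites form $\tau$ groups, each consisting of $q$ copies of the set of triples.

There are $q$ *copy customers*, and one *slice customer* $(e,l,r)$ for each class $e$, each $l\in[k]$ and each $r\in[\mu]$. Thus $M=\Theta(\nu q\tau)$ and $N=q+3k\mu=\Theta(q)$, which gives the required orders.

In stages $s$ and $\tau+s$, for $s\in[\tau]$, only sites of group $s$ can ship for free. Among those sites:

- a copy customer is served for free by its own copy;
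- slice customer $(e,l,r)$ is served for free by the sites whose class-$e$ element has $v_l=r$.

All other shipments cost $C>MT/\min_np_n$ per unit.

The first $\tau$ stages are deterministic. In each of them, every copy customer demands $\nu$ and the slice customers demand nothing.

At stage $\tau+1$ the tree branches once, with one path for each test. *Charge* each class-$e$ element $v\notin\Gamma$ to the slice customer $(e,l,v_l)$, where $l$ is the first index with $u_l(v_l)=0$. In stage $\tau+s$, every copy customer demands $|\Gamma|$. Every slice customer demands one unit for each site of group $s$ whose class-$e$ element is charged to it.

A slice customer with positive demand is served for free only by outside sites. The total slice demand equals the number of outside sites in the group. Hence shipping in stage $\tau+s$ is free exactly when all outside sites of group $s$ are open and each of its copies has at least $|\Gamma|$ open inside sites.

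For integer solutions, shipping costs are multiples of $C$, by integrality of transportation problems. Opening every site has objective value $MT$. So optimal solutions of both models ship for free.

*The two-stage optimum.* Every triple is outside for some test. It is therefore optimal to open any $\nu$ sites of each copy of group $s$ in stage $s$, and the rest of the group in stage $\tau+s$. This solution can be written down in polynomial time.

*The multistage optimum.* Let $o$ be the number of outside triples, and put

$$z_0=q\sum_{s=1}^\tau\big[\tau\nu+(\tau-s+1)\,\mathbb E(o+|\Gamma|)\big].$$

In the YES case, open a perfect matching in each copy of group $s$ in stage $s$, and add the outside sites in stage $\tau+s$. This gives $z_R^{MS}\le z_0$.

In the NO case, consider an optimal policy and one copy in group $s$. It has at least $\nu$ open sites from stage $s$ onward. Let $S$ be its open set in stage $\tau$, before the branching. From stage $\tau+s$ onward, the copy has at least $o+|\Gamma|+\delta(S)_+$ open sites. By (10), $\mathbb E\,\delta(S)\ge0$, so $\mathbb E\,\delta(S)_+\ge\zeta/2$. Therefore

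$$z_R^{MS}\ge z_0+q\tau^2\zeta/4,\qquad\text{where } q\tau^2\zeta=\Theta\big(T\sqrt{MNT}\big).$$

Both $z_R^{TS}$ and $z_0$ are computable in polynomial time, which proves (i).

For (ii), take $\nu/2$ disjoint copies of the four triples $(1,1,1)$, $(1,2,2)$, $(2,1,2)$ and $(2,2,1)$. Any two of the four intersect, so the NO analysis applies with $\varepsilon_0=1/2$. Every element lies in exactly two triples. Replacing the perfect matching by the vector with all entries $1/2$ in the YES policy gives $z_R^{LP}\le z_0$. ∎

### Proof of Lemma 3

Suppose sets $S_n$ satisfy (5). At a non-leaf node $n$, the sets $S_m\setminus S_n$ for $m\in\mathcal C(n)$ form a chain. Order the unopened sites so that these sets are initial segments. Put $s_{n,ii'}=1$ exactly when $i$ and $i'$ are unopened and $i$ precedes $i'$. This satisfies (4) and the budgets, and has list cost $\ell_n$.

Conversely, take a feasible solution with open sets $S_n$, and let $m,m'\in\mathcal C(n)$. If there were $i\in S_m\setminus S_{m'}$ and $i'\in S_{m'}\setminus S_m$, the second inequality in (4) would force $s_{n,ii'}=s_{n,i'i}=0$. This contradicts the first inequality. So the children's sets are initial segments of some order on $[M]$.

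Define $S'_1=\emptyset$. Obtain $S'_m$ from $S'_n$ by adding the first $K_m-K_n$ sites outside $S'_n$ in that order. These sets satisfy (5).

Suppose $S_n\subseteq S'_n$. Then $S_m\setminus S'_n$ is an initial segment of $[M]\setminus S'_n$, of size at most $\min\{\lfloor F_m\rfloor,M-K_n\}=K_m-K_n$. Hence $S_m\subseteq S'_m$. By induction, no shipping cost increases. The original list cost at a non-leaf node is at least $\binom{M-|S_n|}2\ge\ell_n$. Monotonicity of $\mathbb F$ completes the proof. ∎

### Proof of Theorem 3

Let $(X_n)$ attain $z_P^{LP}$. Draw independent uniform $\theta_i\in(0,1)$, and put $\xi_{ni}=\mathbf 1\{\theta_i\le X_{ni}\}$ and $U_n=\{i:\xi_{ni}=1\}$. By (5), these sets increase along paths and are nested among siblings.

Start from $S_1=\emptyset$. At node $n$, order the unopened sites so that each $U_m\setminus S_n$, $m\in\mathcal C(n)$, is an initial segment. At child $m$, open the first $K_m-K_n$ of them. The resulting sets satisfy (5), and

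$$|U_m\setminus S_m|\le\big(|U_n\setminus S_n|+|U_m|-|U_n|-(K_m-K_n)\big)_+.$$

By induction,

$$|U_n\setminus S_n|\le\max_{m\in\mathcal P(n)}\sum_i\big[(\xi_{ni}-\xi_{mi})-(X_{ni}-X_{mi})\big].\tag{11}$$

Fix $n\in\mathcal T_t$ with $t\ge1$, and write $w=w_t$ and $h=h_t$. Put $W_n=Q_n(S_n)-Q_n(X_n)$. Subtracting $\min_ic_{tij}$ from the costs of each customer $j$ leaves $W_n$ unchanged, so assume $0\le c_{tij}\le w$. If $wh=0$ then $W_n=0$, so assume $wh>0$.

Let $y$ attain $Q_n(X_n)$, and put $\tilde y_{ij}=y_{ij}\xi_{ni}/X_{ni}$, with $0/0=0$. This flow respects the capacities of $U_n$. Delete its shipments from $U_n\setminus S_n$ and remove any oversupply. Serve the unmet demand from the spare capacity of $S_n$, which suffices because $hK_n\ge\sum_jd_{nj}$. This gives

$$W_n\le\sum_{i,j}c_{tij}(\tilde y_{ij}-y_{ij})+w\max_{J\subseteq[N]}\sum_{j\in J}\sum_i(y_{ij}-\tilde y_{ij})+wh\,|U_n\setminus S_n|.$$

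Combining this with (11), we obtain

$$\frac{W_n}{wh}\le\max_{J\subseteq[N],\ m\in\mathcal P(n)}\sum_i\big(Y_i^{J,m}-\mathbb EY_i^{J,m}\big),$$

where

$$Y_i^{J,m}=\frac1{wh}\sum_j\big(c_{tij}-w\mathbf 1\{j\in J\}\big)\tilde y_{ij}+\xi_{ni}-\xi_{mi}.$$

For fixed $(J,m)$ these variables are independent, and $|Y_i^{J,m}|\le2\xi_{ni}$. There are $2^N(t+1)$ pairs $(J,m)$. Using $e^r\le1+r+r^2$ for $|r|\le1$, we get, for $0<\kappa\le1/2$,

$$\mathbb E\,e^{\kappa W_n/(wh)}\le2^N(t+1)\,e^{4\kappa^2\bar K_t}.$$

Let $B=N+H_t+\ln(t+1)$. Lemma 2 gives $\mathbb E\,\mathcal R_t(W)\le wh(4\kappa\bar K_t+B/\kappa)$.

If $B\le\bar K_t$, take $\kappa=\frac12\sqrt{B/\bar K_t}$ to obtain $4wh\sqrt{\bar K_tB}$. Otherwise, the deterministic bound $W_n\le wh\bar K_t$ is already smaller than this.

Summing over stages and using subadditivity gives $z_P^{MS}-z_P^{LP}\le\mathcal E_P$. The inequalities for $\mathrm{VMS_P}$ follow as in Theorem 1. ∎

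### Proof of Corollary 2

In the two-stage model, $s_{ii'}+s_{i'i}\ge1$ for every pair of sites. As in Lemma 3, all open sets are therefore initial segments of a single order. It is optimal to open the first $K_n$ sites at node $n$ and to pay list cost $\binom M2$. Hence $z_P^{TLP}\le z_P^{TS}$.

Sample sets $U_n$ from a solution attaining $z_P^{TLP}$. They form one chain. Choose an order in which they are initial segments, and let $S_n$ be its first $K_n$ sites. Then $|U_n\setminus S_n|=(|U_n|-K_n)_+$, so (11) holds.

Lemma 2 also holds for unconditional risk, by treating $\mathcal T_t$ as the children of one node. The preceding proof therefore gives $z_P^{TS}-z_P^{TLP}\le\mathcal E_P$. Both integrality gaps lie in $[0,\mathcal E_P]$, so they differ by at most $\mathcal E_P$. ∎

### Proof of Theorem 4

Use the sites, customers and tests from the proof of Theorem 2 with $b=0$, so that there is one group. Let $K=q\nu$. Add $K$ dummy sites and one customer who is served for free only by them. All shipments that are not free cost $1$ per unit.

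Stage 1 has two equally likely nodes, with no demand and with budgets $0$ and $1/2$. No site can open there, so both models pay list cost $2\binom M2$. Every stage-2 node has budget $K$ and total demand $K$:

- The first node has one child, where the extra customer demands $K$.
- The second node has one child for each test. Each copy customer demands $|\Gamma|$, and each slice customer demands $q$ units for every element charged to it.

A fixed list opens the same $K$ sites at all stage-2 nodes. Replacing an ordinary site by a dummy saves $1$ in the first branch and costs at most $1$ in the second. Listing the dummies first is therefore an optimal two-stage solution.

The multistage model ships for free in the first branch. In the second, it chooses one set of $K$ sites for all tests. In the YES case, a perfect matching in each copy gives free shipping.

In the NO case, suppose the set consists of $D$ dummies and sets $S_1,\dots,S_q$ in the copies. Every open site must ship one unit. Among the customers with positive demand, an inside site ships for free only to its copy customer, and a dummy ships for free to none. So the shipping cost is at least $D+\sum_r\delta(S_r)_+$.

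By (10), $\sum_r\mathbb E\,\delta(S_r)=-2^{-k}D$. The expected cost in this branch is thus at least

$$D+\tfrac12\sum_r\mathbb E|\delta(S_r)|-2^{-k-1}D\ge q\zeta/2.$$

Hence $z_P^{MS}-2\binom M2$ is zero in the YES case and at least $q\zeta/4=\Theta(\sqrt{MN})$ in the NO case. Since $z_P^{TS}$ is known, the theorem follows. ∎

### Proof of Theorem 5

Let $(X_n)$ be an optimal fractional solution, $\xi_{ni}=\mathbf 1\{\theta_i\le X_{ni}\}$ and $U_n^0=\{i:\xi_{ni}=1\}$.

Without prioritization, merge all customers into one, set shipping costs to zero, and run Algorithm 1 on $(X_n)$ with $\varepsilon=M^{-1/2}$. Then $S_n\supseteq U_n^0$. By Proposition 1, the expected $\mathbb F$-value of the additional rent is $O(\sqrt M)$.

With prioritization, use the sets from the proof of Theorem 3. Each sum in (11) has mean zero and variance at most $M$, so $\mathbb E|U_n^0\setminus S_n|\le(T+1)\sqrt M$.

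In both settings, $S_n$ has enough total capacity. It remains to bound the additional shipping cost.

Fix a node $n$. Let $y_i$ be the load of site $i$ in an optimal flow for $Q_n(X_n)$ in the original instance. Reserve capacity $\hat y_i=y_i\xi_{ni}/X_{ni}$ at each $i\in S_n$, and put $\hat y_i=0$ elsewhere. Moving a unit of load from $i$ to $i'$ costs at most $\Lambda\operatorname{dist}(i,i')$.

Let $\mathcal D_k$ be the partition of the square into cells of side $2^{-k}$, and let $k^*=\lceil\frac12\log_2M\rceil$. For $k=k^*,\dots,0$, match as much remaining load as possible to unused reserved capacity within each cell of $\mathcal D_k$. After a cell $A$ is processed, its unmatched load is $(y(A)-\hat y(A))_+$. Send the final remainder to any spare capacity in $S_n$. The additional shipping cost is at most a constant times

$$W_n=2^{-k^*}M+\sum_{k=0}^{k^*}2^{-k}\sum_{A\in\mathcal D_k}\big(y(A)-\hat y(A)\big)_+.$$

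The variables $y_i\xi_{ni}/X_{ni}$ are independent and bounded, with means $y_i$. If cell $A$ contains $M_A$ sites, the inner sum has expectation

$$O\Big(\sum_{A\in\mathcal D_k}\sqrt{M_A}+\mathbb E|U_n^0\setminus S_n|\Big)=O\big(2^k\sqrt M\big).$$

Hence $\mathbb EW_n=O(\sqrt M\log M)$. Since $W\ge0$, we have $\mathcal R_t(W)\le(1-\alpha_t)^{-1}\sum_{n\in\mathcal T_t}p_nW_n$ at every non-root stage. Summing over stages completes the proof. ∎

## Appendix C. Examples Separating the Lower Bounds

**Example 1.** Take $T=2$, $N=1$, $\lambda_2=0$ and $M=2K$ sites of unit capacity. Half of the sites have rent $3$ and shipping cost $0$. The others have rent $0$ and shipping cost $5$. There is no demand in stage 1, and demand in stage 2 is $0$ or $K$ with equal probability.

A two-stage plan that opens $k\le K$ sites of the first kind costs at least $3k+\frac52(K-k)$. Every two-stage optimum therefore uses only rent-free sites, so $z_R^{TS}=\frac52K$ and $\mathrm{VMS_R^{LB}}=0$. The lower bound of Yu and Shen (2024, Theorem 1) vanishes for the same reason.

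The multistage optimum opens the first kind of site when demand is high, at expected cost $\frac32K$. Thus $\mathrm{VMS_R}=K$. Here $R=\frac32K$ and $\Delta=9$, so Theorem 1 gives

$$\mathrm{VMS_R^{*}}\ge K-37\sqrt K-225.$$

**Example 2.** Under prioritization, take $T=2$, $\lambda_t=0$, two customers, and two groups of $K$ sites of unit capacity. Group $j$ serves customer $j$ at cost $0$ and the other customer at cost $1$. Stage 1 has two equally likely nodes, with no demand and with budgets $0$ and $1/2$. The $j$th node has one child, with budget $K$ and demand $K$ from customer $j$.

A fixed list incurs expected shipping cost $K/2$, whereas an adaptive list ships for free. The list costs coincide, so $\mathrm{VMS_P}=K/2$. When $\lambda_t=0$, the bound $\mathrm{VMS_P^{LB}}$ counts only savings in list cost, and is zero here. Theorem 3 gives

$$\mathrm{VMS_P^{*}}\ge K/2-8\sqrt K.$$
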